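\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\RH}{\mathscr{RH}_\infty}
\newcommand{\Rat}{\mathscr{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{One Sequence of Mistuned Controllers for Every Averaging Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pates showed that heterogeneous controllers can remove the exponential amplification of the leader's motion in a predecessor following platoon. We show that a single heterogeneous design can do this on all directed graphs at once. Agents share a strictly proper single-input single-output model, average their relative output measurements, and do not communicate. Each has a distinct label $k$, which alone determines its linear time-invariant controller. We prove that one sequence of controllers can stabilise every such network with a spanning tree rooted at a leader if and only if the model has no poles in the open right half-plane. In that case the gain from the leader to every agent can be kept below $1+\eps$, leaderless networks with a spanning tree synchronise, and all the local loops can be kept arbitrarily close to one nominal loop. The price is growth with $k$ of the local load disturbance gain. For integrators of order $m\ge2$ following a leader on undirected graphs of bounded degree, we give fixed-order controllers with growth $O(k^{2(m-1)})$. Under a common roll-off bound this exponent is optimal in the limit $\eps\to0$. On directed graphs of bounded degree exponential growth is achievable, and it is unavoidable provided that at least one controller has no integral action.
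\end{abstract}

\section*{Notation}

We write $\Rat$ for the proper real-rational functions and $\RH$ for those with no poles in the closed right half-plane. The H-infinity norm is $\|\cdot\|_\infty$. A controller $c\in\Rat$ internally stabilises $p\in\Rat$ when $T=pc/(1+pc)$, $T/p$ and $(1-T)p$ all lie in $\RH$. For constant vectors $\|\cdot\|$ is the maximum norm, and for constant matrices it is the induced norm, that is, the largest absolute row sum. The vector of ones is $\one$, and inequalities between vectors hold entrywise. The \emph{disc} always means $\{z:|z|\le1\}$.

\section{Introduction}

Ideally the controller of an agent in a large network would be designed once, without knowing how many other agents there will be or who will measure whom. With identical linear controllers and relative measurements this fails for very simple agents. Double integrators amplify disturbances exponentially along a platoon \cite{SPH04}, and they become unstable on long directed rings. With three or more integrators, stability is lost in bidirectional platoons too \cite{BH05}. Tegling, Bamieh and Sandberg \cite{TBS23} showed that these \emph{scale fragilities} affect the standard consensus algorithms on broad families of graphs. Correspondingly, the graph-independent output feedback designs in \cite{Tun08,LSS24} assume neutrally stable agents.

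The established remedies all use some further resource. Low gain designs need bounds on the Laplacian spectrum \cite{SSB09}. Observer-based protocols transmit controller states between agents \cite{SS09,WSA11}. Serial consensus uses information from several hops away \cite{HT23}. Adaptive protocols are nonlinear \cite{LWDR15,SSN26}.

Heterogeneity is a different kind of resource. In platoons it has been used to improve stability margins \cite{BMH09}, and to attenuate spacing errors with gains that increase along the string \cite{KD04,Qiu26}. Our starting point is the result of Pates \cite{Pat24}. He showed that for integrators of any order, the head-to-tail gain of a predecessor following platoon can be kept below $1+\eps$ at every length, even under a bandwidth constraint. His idea is to put the peaks of the local complementary sensitivity functions in disjoint frequency bands. The argument relies on the platoon being a cascade, so that stability is automatic and gains multiply, and the bandwidths of its loops tend to zero geometrically. The same paper treats bidirectional platoons of first and second order vehicles by a separate method, and raises the cases of higher order vehicles and of right half-plane poles and zeros.

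Our first aim is to find out whether mistuning can remove scale fragility altogether. It can. Theorem~\ref{thm:main} gives one sequence $c_1,c_2,\ldots$ of linear time-invariant controllers with the following property. Take any finite set of agents with distinct labels, connect them by any fixed directed graph with a spanning tree rooted at a leader, and let agent $k$ apply $c_k$ to the average of its relative output measurements. Then the network is stable, and the gain from the leader to each agent is at most $1+\eps$. For a strictly proper single-input single-output process, such a sequence exists exactly when there are no poles in the open right half-plane. Zeros, relative degree and repeated imaginary poles are no obstacle. The bandwidths need not shrink, since every loop can be an arbitrarily small relative perturbation of one nominal loop. To our knowledge, no earlier linear time-invariant design without communication or a bound on the network size stabilises all these networks, even for the double integrator.

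Our second aim is to determine the cost. The bounds of Middleton and Braslavsky \cite{MB10} for heterogeneous platoons indicate that some low frequency performance must be given up, and here it is the rejection of load disturbances by agents with large labels. For integrators of order $m\ge2$ we find that the load disturbance gain must grow polynomially in the label on undirected graphs of bounded degree, exponentially on directed graphs of bounded degree, and factorially on all directed graphs. The first of these lower bounds assumes a common roll-off and small $\eps$, and its exponent is sharp as $\eps\to0$. The other two assume that some controller has no integral action, and are sharp up to a constant factor in the exponent.

Section~\ref{sec:prob} sets up the model. Section~\ref{sec:dir} proves the main result, Section~\ref{sec:undir} gives a much simpler design for undirected networks, and Section~\ref{sec:price} proves the lower bounds.

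\section{Problem formulation}\label{sec:prob}

Fix a nonzero strictly proper process $p\in\Rat$. A \emph{network} consists of a finite set of labels $V\subset\{1,2,\ldots\}$, a nonnegative matrix $W=(w_{ij})_{i,j\in V}$ and a nonnegative vector $b$, with $W\one+b=\one$. Agent $k\in V$ obeys
\begin{equation}\label{eq:model}
y_k=p\,(u_k+d_k),\qquad u_k=c_ke_k,\qquad
e_k=\sum_{j\in V}w_{kj}(y_j-y_k)+b_k(y_0-y_k),
\end{equation}
where $y_0$ is the output of a leader and $d_k$ is a load disturbance. The controllers $c_1,c_2,\ldots\in\Rat$ must be chosen before $V$, $W$ and $b$ are known.

The main examples are \emph{averaging networks}. Here agent $k$ has a set of neighbours $\Nb_k\subset(V\cup\{0\})\setminus\{k\}$ and gives weight $1/|\Nb_k|$ to each. If $\Nb_k$ is empty we set $w_{kk}=1$. Predecessor following is the case $\Nb_k=\{k-1\}$.

Each network defines a random walk, which moves from $i$ to $j$ with probability $w_{ij}$ and to the leader with probability $b_i$. We call the network \emph{grounded} if the leader can be reached from every agent. We call it \emph{leaderless} if $b=0$ and some agent can be reached from every agent. These are the usual spanning tree conditions. In a grounded network, $(I-W)^{-1}_{ik}$ is the expected number of visits to $k$ by the walk started at $i$.

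A grounded network is \emph{stable} if \eqref{eq:model}, with minimal realisations of $p$ and the $c_k$, is exponentially stable. A leaderless network \emph{synchronises} if, with $d=0$, every difference $y_i-y_j$ decays exponentially from every initial condition. Put
\[
T_k=\frac{pc_k}{1+pc_k},\qquad T=\diag(T_k)_{k\in V},\qquad \gamma_k=\|(1-T_k)p\|_\infty .
\]
Thus $\gamma_k$ is the load disturbance gain of the $k$th local loop. The network in which agent $k$ alone follows the leader is stable exactly when $c_k$ internally stabilises $p$. The characteristic polynomial of a general network is $\det(I-TW)$ times those of the local loops. So if every $c_k$ internally stabilises $p$, a grounded network is stable if and only if
\begin{equation}\label{eq:det}
\det\bigl(I-T(s)W\bigr)\neq0\quad\text{whenever }\re s\ge0 .
\end{equation}
The vector $F$ of transfer functions from $y_0$ to $y$ solves $F=T(WF+b)$. Since $(I-W)\one=b$, this rearranges to
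\begin{equation}\label{eq:id}
\one-F=(I-W)^{-1}(I-T)(WF+b).
\end{equation}
In a stable network $(1-F_i)p$ is therefore stable, so every agent tracks every unforced motion of $p$. In particular, $\|F_i\|_\infty\ge1$ if $p$ has an imaginary pole.

We will also allow unequal weights, provided that they do not trap the walk for too long. A \emph{profile} is a sequence $1\le h_1\le h_2\le\cdots$. A network \emph{has profile $h$} if the following holds for every $k$ and every $A\subset V\cap\{1,\ldots,k\}$ that the walk can leave from each of its points: the expected time to leave $A$ is at most $h_k$, from every starting point. Two cases will be used.
\begin{enumerate}
\item Every network whose nonzero weights are at least $1/D$ has profile $h_k=kD^k$. Indeed a shortest path out of $A$ has at most $k$ steps, and is followed with probability at least $D^{-k}$.
\item Every averaging network has profile $h_k=k^{k+1}$. On a shortest path out of $A$, each agent but the last has all its neighbours in $A$, and the last has at most $k-1$ neighbours in $A$ and at least one outside. So the walk leaves within $k$ steps with probability at least $k^{-k}$.
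\end{enumerate}

\section{Results}

\subsection{Directed networks}\label{sec:dir}

We first recall why infinitely many different controllers are needed. Suppose that $p$ has a repeated imaginary pole, and that infinitely many labels share a stabilising controller, with complementary sensitivity $T_*$. Then $1-T_*$ has a multiple zero on the imaginary axis, so $|T_*|>1$ somewhere in the open right half-plane. Since $T_*(\infty)=0$, the image of that half-plane contains a neighbourhood of a point on the unit circle, and hence an $n$th root of $2$ for all large $n$. A directed ring of $n$ such agents, one of which also measures the leader, has $\det(I-TW)=1-T_*^n/2$. It is therefore unstable.

Our controllers will be perturbations of a loop that accounts for each imaginary pole only once. Suppose that $p$ has no poles in the open right half-plane, and let $m\ge1$ bound the multiplicities of its imaginary poles. Let $\Omega=\{z:|z-\frac13|\le\frac23\}$, a subset of the disc. We call $T_0\in\RH$ a \emph{nominal loop} if
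\[
T_0/p\in\RH,\qquad (1-T_0)^mp\in\RH,\qquad T_0(s)\in\Omega\ \text{ whenever }\re s\ge0 .
\]
The last condition says that the loop gain $T_0/(1-T_0)$ has real part at least $-\frac14$. For example, $T_0=(s+1)^{-2}$ is a nominal loop for $p=s^{-2}$.

\begin{lemma}\label{lem:nom}
If $p$ has no poles in the open right half-plane, then it has a nominal loop. Given $\omega_{\rm bw}$ larger than the moduli of the imaginary poles, we may also require that $|T_0(j\omega)|\le\frac12$ for $\omega\ge\omega_{\rm bw}$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of imaginary poles, with multiplicities $m_a$, and put
\[
q=p\prod_{a\in Z}\Bigl(\frac{s-a}{s+1}\Bigr)^{m_a},\qquad \Sigma=\sum_{a\in Z}\frac1{s-a}.
\]
Then $q$ and $q/p$ lie in $\RH$, and $q$ does not vanish on $Z$. By interpolation there is a $v\in\RH$ with $qv=1$ on $Z$. Now $(qv-1)\Sigma\in\RH$, and $\re\Sigma\ge0$ in the right half-plane. So for small $\rho>0$, the function $\Gamma=\rho qv\Sigma$ has real part at least $-\frac14$ there. Hence $T_0=\Gamma/(1+\Gamma)$ takes values in $\Omega$. It equals $1$ on $Z$, so $(1-T_0)^mp$ and $T_0/p=\rho v(q/p)\Sigma(1-T_0)$ are stable. As $\rho\to0$, $T_0(j\omega)\to0$ uniformly for $\omega\ge\omega_{\rm bw}$.
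\end{proof}

\begin{theorem}\label{thm:main}
For a nonzero strictly proper $p\in\Rat$, the following are equivalent.
\begin{enumerate}
\item[(i)] $p$ has no poles in the open right half-plane.
\item[(ii)] There are $c_1,c_2,\ldots\in\Rat$ that stabilise every grounded averaging network with at most two neighbours per agent.
\item[(iii)] For every $\eps>0$ and every profile $h$, there are $c_1,c_2,\ldots\in\Rat$ such that every leaderless network with profile $h$ synchronises, and every grounded network with profile $h$ is stable and satisfies
\[
\max_{i\in V}\|F_i\|_\infty\le1+\eps .
\]
\end{enumerate}
Given any nominal loop $T_0$, the controllers in (iii) can be chosen so that $|T_k-T_0|\le\eps|T_0|$ on the closed right half-plane for all $k$. If the leaderless networks are omitted from (iii), they can in addition be chosen so that $\gamma_k\le Ch_k^{8m}$, where $C$ depends only on $p$, $T_0$, $m$ and $\eps$.
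\end{theorem}

With $h_k=k^{k+1}$, statement (iii) covers all grounded and all leaderless averaging networks simultaneously.

The first step is to remove $p$ from the problem, by using $z=T_0(s)$ as a generalised frequency variable in the spirit of \cite{HHS09}. Call a real-rational function $f$ \emph{admissible} if it has no poles in the disc, $f(0)=0$, and $1-f$ vanishes to order at least $m$ at $z=1$. For admissible $f_k$, set
\begin{equation}\label{eq:compose}
T_k=f_k(T_0),\qquad c_k=\frac{T_k}{p\,(1-T_k)} .
\end{equation}
Then $T_k$ is a stable multiple of $T_0$, and $1-T_k$ is a stable multiple of $(1-T_0)^m$. Also $T_k(\infty)=0$. Hence $c_k$ is proper and internally stabilises $p$. It remains to study $I-\diag(f_k(z))W$ on the disc.

From now on $x=1-z$, so that $\re x\ge0$ and $|x|\le2$. For $0<t\le1$ we use the filter $\beta_t(z)=tz/(t+x)$, which on the disc satisfies
\begin{equation}\label{eq:beta}
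1-\beta_t=\frac{(1+t)x}{t+x},\qquad |\beta_t|\le\frac{t|z|}{\sqrt{t^2+|x|^2}} .
\end{equation}
In particular $|1-\beta_t|\le2$. Summing a geometric series gives $|1-(1-\beta_t)^{m-1}|\le2^m|\beta_t|$, and so
\begin{equation}\label{eq:cut}
\bigl|x\bigl(1-(1-\beta_t)^{m-1}\bigr)\bigr|\le2^m|z|\min(|x|,t).
\end{equation}

In a network with cycles, separating the peaks as in \cite{Pat24} is not enough, because a signal can pass through the same peak arbitrarily often. We arrange instead that at each frequency, the peaks of the early labels are far smaller than the attenuation provided by all the later ones. This is the role of the exponents $\frac34$ and $\frac12$ in the next lemma.

\begin{lemma}\label{lem:family}
Let $0<\delta\le\frac18$. For the integers $J$ with $2^m4^{-J}\le\delta/20$, there are admissible functions $g_J$ with the following properties on the disc.
\begin{enumerate}
\item[(a)] $|g_J-z|\le3\delta|z|$.
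\item[(b)] $|g_J|\le1+2^m|x|^{3/4}$.
\item[(c)] $|g_J|\le1-\frac{\delta}{20}|x|^{1/2}$ if $|x|\ge4^{-J}$.
\item[(d)] $|1-g_J|\le2^m16^{mJ}|x|^m$. The only zero of $1-g_J$ is $z=1$, and its order is exactly $m$.
\item[(e)] $|1-g_{J'}|\le\delta^{-1}2^{m+1+J'-J}|1-g_J|$ if $J'\le J$ and $|x|\le4^{-J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\varphi_J=z+\delta\sum_{r=1}^J2^{-r}(\beta_{4^{-r}}-z),\qquad
g_J=1-(1-\varphi_J)(1-\beta_{16^{-J}})^{m-1}.
\]
The function $\varphi_J$ is a convex combination of $z$ and the $\beta_{4^{-r}}$, so $|\varphi_J|\le1$ and $|\varphi_J-z|\le2\delta|z|$. By \eqref{eq:beta}, $1-\varphi_J=x\Phi_J$, where
\[
\Phi_J=\Bigl(1-\delta\sum_{r=1}^J2^{-r}\Bigr)+\delta\sum_{r=1}^J2^{-r}\,\frac{1+4^{-r}}{4^{-r}+x}.
\]
Every term has positive real part, and $|\Phi_J|\le1+4\delta2^J\le2^J$. Together with \eqref{eq:beta}, this gives (d) and admissibility. By \eqref{eq:cut},
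\begin{equation}\label{eq:gphi}
|g_J-\varphi_J|\le2^{m+J}|z|\min(|x|,16^{-J})\le2^m|z|\min\bigl(|x|^{3/4},8^{-J}\bigr),
\end{equation}
where we used $\min(|x|,t)\le|x|^{3/4}t^{1/4}$. This gives (a) and (b).

For (c), take the least $r\ge1$ with $4^{-r}\le|x|$. Then $r\le J$, $2^{-r}\ge\sqrt{|x|/8}$ and $|\beta_{4^{-r}}|\le1/\sqrt2$. Hence
\[
|\varphi_J|\le1-\delta\bigl(1-\tfrac1{\sqrt2}\bigr)\sqrt{|x|/8}\le1-\tfrac{\delta}{10}|x|^{1/2}.
\]
The difference in \eqref{eq:gphi} is at most $2^m4^{-J}2^{-J}\le\frac\delta{20}|x|^{1/2}$, which proves (c).

For (e), the term $r=J$ shows that $\re\Phi_J\ge\delta2^J/4$ when $|x|\le4^{-J}$, whereas $|\Phi_{J'}|\le2^{J'}$. Since $|t+x|$ increases with $t$, we also have $|1-\beta_{16^{-J'}}|\le2|1-\beta_{16^{-J}}|$. Multiplying these estimates gives (e).
\end{proof}

The second ingredient is a version of Khas'minskii's lemma \cite{Kha59}. It says that a set of amplifying agents is harmless if the walk leaves it quickly enough.

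\begin{lemma}\label{lem:walk}
Consider any network, and a set $A\subset V$ that the walk leaves in expected time at most $H\ge1$ from each of its points. Let $f=\diag(f_i)$ be a constant complex matrix with $|f_i|\le1+\alpha$ for $i\in A$ and $|f_i|\le1-\eta$ for $i\notin A$, where $0<2\alpha H\le\eta\le1$. Then $I-fW$ is invertible and $\|(I-fW)^{-1}fb\|\le1+\eta$.
\end{lemma}

\begin{proof}
Let $\psi_i$ be the expected time to leave $A$ from $i$, with $\psi_i=0$ for $i\notin A$. Put $v=\one+2\alpha\psi$, so that $Wv+b=\one+2\alpha W\psi$. For $i\in A$ we have $(W\psi)_i=\psi_i-1$, and therefore
\[
|f_i|(Wv+b)_i\le v_i-2\alpha+\alpha\bigl(1+2\alpha(\psi_i-1)\bigr)<v_i .
\]
For $i\notin A$ we have $|f_i|(Wv+b)_i\le(1-\eta)(1+\eta)<v_i$. Writing $|f|=\diag(|f_i|)$, it follows that $|f|W$ has spectral radius less than $1$, and that $\sum_{r\ge0}(|f|W)^r|f|b\le v\le(1+\eta)\one$. The Neumann series for $fW$ is dominated entrywise by that for $|f|W$.
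\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $h_k=k^{k+1}$ shows that (iii) implies (ii). Parts I and II show that (i) implies (iii), with the additional claims. Part III shows that (ii) implies (i).

\emph{Part I: Grounded networks.} Take a nominal loop, put $\delta=\min(\eps/3,1/8)$, and choose nondecreasing integers $J_k$ with
\begin{equation}\label{eq:J1}
2^{J_k}\ge\bigl(40\cdot2^mh_k/\delta\bigr)^2 .
\end{equation}
Lemma~\ref{lem:family} applies to each $J_k$, and we use $f_k=g_{J_k}$ in \eqref{eq:compose}. Property (a) gives $|T_k-T_0|\le\eps|T_0|$. If the $J_k$ are the least integers satisfying \eqref{eq:J1}, then (d) gives
\[
\gamma_k\le2^m16^{mJ_k}\|(1-T_0)^mp\|_\infty\le Ch_k^{8m}.
\]

Take a grounded network with profile $h$, and write $f=\diag(f_k(z))$. At $z=1$ we have $f=I$ and $(I-W)^{-1}b=\one$. At any other point of the disc, set
\begin{equation}\label{eq:A}
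A=\{k\in V:4^{-J_k}>|x|\},\qquad \alpha=2^m|x|^{3/4},\qquad \eta=\tfrac\delta{20}|x|^{1/2}.
\end{equation}
By (b) and (c), the $f_k$ obey the bounds in Lemma~\ref{lem:walk}. If $A$ is empty, we may decrease $\alpha$ until that lemma applies. Otherwise let $K=\max A$. The expected time to leave $A$ is at most $h_K$, and by \eqref{eq:J1}
\[
|x|^{1/4}<2^{-J_K/2}\le\frac{\delta}{40\cdot2^mh_K},
\]
which gives $2\alpha h_K\le\eta$. So on the whole disc, $I-fW$ is invertible and $\|(I-fW)^{-1}fb\|\le1+\delta$. Substituting $z=T_0(s)$ proves \eqref{eq:det} and the bound on $F$.

\emph{Part II: Leaderless networks.} In addition to \eqref{eq:J1}, require that
\begin{equation}\label{eq:J2}
2^{J_k-J_{k-1}}\ge2^{m+4}h_k/\delta\qquad(k\ge2).
\end{equation}
Take a leaderless network with profile $h$. Let $U$ be the set of agents that can be reached from every agent, and let $n=\max U$. The walk cannot leave $U$. Treating $n$ as a leader turns $V\setminus\{n\}$ into a grounded network with profile $h$. Denote its matrices by $f'$ and $W'$, and its transfer vector, as a function of $z$, by $F'$. Put $F'_n=1$ and $R=\sum_jw_{nj}F'_j$. By Part I, $I-f'W'$ is invertible and $|F'_j|\le2$ on the disc. Taking a Schur complement gives
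\[
\det(I-fW)=(1-f_nR)\det(I-f'W').
\]

We claim that the only zero of $1-f_nR$ in the disc is $z=1$, and that its order is $m$. If $|x|\ge4^{-J_n}$, then the set $A$ in \eqref{eq:A} does not contain $n$, so the walk can leave it. The argument of Part I then shows that $I-fW$ is invertible. Now let $|x|<4^{-J_n}$. Only agents in $U$ contribute to $R$. Started at one of these, the walk stays in $U\setminus\{n\}\subset\{1,\ldots,n-1\}$ until it hits $n$, which takes expected time at most $h_n$. So \eqref{eq:id}, property (e) and \eqref{eq:J2} give
\[
|1-R|\le2h_n\max_{k<n}|1-f_k|\le\tfrac14|1-f_n| .
\]
(If $U=\{n\}$ then $R=1$.) Since $|f_n|\le2$ and $1-f_nR=(1-f_n)+f_n(1-R)$, we obtain
\[
\tfrac12|1-f_n|\le|1-f_nR|\le\tfrac32|1-f_n| .
\]
The claim now follows from (d).

The Laplace transform of a free response satisfies $y=TWy+\xi$, where $\xi$ collects the free responses of the local loops, and so is stable and strictly proper. Eliminating the agents other than $n$ gives
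\[
(1-f_nR)\,y_n=E_n\xi,\qquad y_i-y_n=(F'_i-1)y_n+E_i\xi\quad(i\ne n).
\]
Here the row vectors $E_i$ are rational in $z$ with no poles in the disc, and everything is evaluated at $z=T_0(s)$. By \eqref{eq:id}, $F_i'-1$ vanishes to order at least $m$ at $z=1$. Hence $(F_i'-1)/(1-f_nR)$ has no poles in the disc, and $y_i-y_n$ is stable and strictly proper. The network synchronises.

\emph{Part III: Necessity.} Suppose that (ii) holds and that $p$ has a pole $\lambda$ with $\re\lambda>0$. Each $c_k$ internally stabilises $p$, so $T_k\in\RH$, $T_k(\lambda)=1$ and $T_k(\infty)=0$. For $n\ge3$, let $\Nb_k=\{1,k+1\}$ for $3\le k<n$, and $\Nb_n=\{1,0\}$. The transfer function from $y_1$ to $y_3$ through these agents is
\[
R_n=\sum_{i=3}^n\prod_{k=3}^i\frac{T_k}2\in\RH,\qquad R_n(\lambda)=1-2^{2-n}.
\]
Complete the network in three ways: with $\Nb_1=\{3\}$; with $\Nb_1=\{3,0\}$; and with $\Nb_1=\{2\}$, $\Nb_2=\{3\}$. All three networks are grounded. Their determinants in \eqref{eq:det} are
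\[
1-T_1R_n,\qquad 1-\tfrac12T_1R_n,\qquad 1-T_2T_1R_n .
\]
By the first two, $T_1R_n$ omits the values $1$ and $2$ in the open right half-plane. Also $(T_1R_n)(\lambda)\to1$. By Montel's theorem, a subsequence converges locally uniformly to an analytic function equal to $1$ at $\lambda$. By Hurwitz's theorem, this limit is identically $1$. Along the subsequence $T_2T_1R_n\to T_2$, and these functions also omit the value $1$. Since $T_2(\lambda)=1$, Hurwitz's theorem gives $T_2\equiv1$. This contradicts $T_2(\infty)=0$.
\end{proof}

\begin{remark}
Part III assumes no bound on gain, order or bandwidth. Theorems on omitted values are a familiar tool in simultaneous stabilisation \cite{Blo94}. The use of widely separated scales, as in \eqref{eq:J2}, goes back to the diagonal stabilisation of a single known matrix \cite{FF58}.
\end{remark}

\begin{remark}
For $p=s^{-m}$ and $\Nb_k=\{k-1\}$, Theorem~\ref{thm:main} and Lemma~\ref{lem:nom} recover \cite[Theorem~1]{Pat24}, now without vanishing bandwidths. More generally, $T_k$, $1-T_k$ and $T_k/p$ stay uniformly close to their nominal counterparts. The gain from $y_0$ to any $u_i$ is at most $(1+\eps)^2\|T_0/p\|_\infty$, because this transfer function equals $(T_i/p)(WF+b)_i$.
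\end{remark}

\begin{remark}
In Parts I and II the process enters only through \eqref{eq:compose}. Statement (iii) therefore also holds when the agents have different processes $p_k$ that share $m$ and a nominal loop. An example is $p_k=pq_k$ with $q_k,1/q_k\in\RH$.
\end{remark}

\subsection{Undirected networks}\label{sec:undir}

The order of the controllers above increases with the label. If measurements are mutual and degrees are bounded, fixed-order controllers suffice, and the conclusion about $F$ is stronger.

Take a connected undirected graph on $V\cup\{0\}$, and numbers $\nu_i$ with $\deg(i)\le\nu_i\le D$ for $i\in V$. Let agent $i$ give weight $1/\nu_i$ to each neighbour, and any remaining weight to itself. We call the result an \emph{undirected network of degree $D$}. It is grounded. The choice $\nu_i=\deg(i)$ gives an averaging network. A path with $\nu_i=2$ gives the bidirectional architecture of \cite{Pat24}, up to a factor of $2$ in the controllers.

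We compare $F$ with $F^0=(I-T_0W)^{-1}T_0b$, the response obtained by putting the nominal loop in place of every $T_k$. The Neumann series shows that $\|F^0_i\|_\infty\le1$.

\begin{theorem}\label{thm:undir}
Suppose that $p$ has no poles in the open right half-plane, and let $T_0$ be a nominal loop. Given $0<\eps\le1$ and $D\ge1$, define $c_k$ by \eqref{eq:compose} with
\[
f_k=1-x\Bigl(\frac{(1+t_k)x}{t_k+x}\Bigr)^{m-1},\qquad t_k=\frac{a}{k^2},\qquad a=\Bigl(\frac{\eps}{40\cdot2^mD}\Bigr)^2 .
\]
Then every undirected network of degree $D$ is stable and satisfies $\|F_i-F_i^0\|_\infty\le\eps$, and hence $\|F_i\|_\infty\le1+\eps$, for all $i\in V$. Moreover $|T_k-T_0|\le\eps k^{-2}|T_0|$ on the closed right half-plane, and $\gamma_k=O(k^{2(m-1)})$.
\end{theorem}

\begin{proof}
The $f_k$ are admissible, and by \eqref{eq:cut}
\begin{equation}\label{eq:fk}
|f_k-z|\le2^m|z|\min(|x|,t_k).
\end{equation}
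This and $|1-f_k|\le(2/t_k)^{m-1}|x|^m$ give the last two claims.

The main step is to show that, for $z\in\Omega\setminus\{1\}$,
\begin{equation}\label{eq:green}
\bigl|(I-zW)^{-1}_{ik}\bigr|\le10D|x|^{-1/2}.
\end{equation}
Let $L$ be the graph Laplacian with the leader's row and column removed, and let $\Lambda=\diag(\nu_i)$. Then $I-W=\Lambda^{-1}L$. So $W$ has real eigenvalues $\mu_r\in[-1,1)$, with real eigenvectors $\phi_r$ that are orthonormal with respect to $\Lambda$. We have
\[
(I-zW)^{-1}_{ik}=\nu_k\sum_r\frac{\phi_r(i)\phi_r(k)}{1-z\mu_r},\qquad
G:=(|x|\Lambda+L)^{-1}=\sum_r\frac{\phi_r\phi_r^\top}{|x|+1-\mu_r}.
\]
On $\Omega$ we have $|x|\le\frac43$ and $\re z\ge-\frac13$. If $0\le\mu\le1$, then $|1-z\mu|=|1-\mu+\mu x|\ge\max(1-\mu,\mu|x|)$. If $-1\le\mu<0$, then $|1-z\mu|\ge\frac23$. In both cases $|x|+1-\mu\le5|1-z\mu|$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:green} is at most $5D\sqrt{G_{ii}G_{kk}}$.

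We bound $G_{ii}$ by a standard path argument. Let $v$ be a real vector, extended by $v_0=0$, and let $\ell=\lfloor|x|^{-1/2}\rfloor$. The first $\ell$ steps of a shortest path from $i$ to the leader either reach the leader or visit $\ell+1$ distinct agents. Either way, some vertex $j$ within $\ell$ steps of $i$ has $v_j^2\le v^\top v/(\ell+1)$. Therefore
\[
v_i^2\le2v_j^2+2\ell\,v^\top Lv\le2|x|^{-1/2}\,v^\top(|x|\Lambda+L)v .
\]
Taking $v$ to be the $i$th column of $G$ gives $G_{ii}\le2|x|^{-1/2}$, which proves \eqref{eq:green}.

Now let $E=(I-zW)^{-1}\diag(f_k-z)$. Since the labels are distinct, \eqref{eq:fk} and \eqref{eq:green} give
\begin{equation}\label{eq:E}
\|E\|\le\frac{10D\,2^m}{|x|^{1/2}}\int_0^\infty\min\Bigl(|x|,\frac a{u^2}\Bigr)\,\mathrm du=20D\,2^m\sqrt a=\frac\eps2 .
\end{equation}
At $z=1$ we have $E=0$. Hence $I-fW=(I-zW)(I-EW)$ is invertible on $\Omega$, which proves stability. Finally $F=F^0+E(WF+b)$, so at each point $\|F-F^0\|\le\frac\eps2(1+\|F-F^0\|)$. This gives $\|F-F^0\|\le\eps$.
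\end{proof}

\begin{remark}
The same estimate repairs the standard relative state feedback algorithm. With $t_k$ as above, consider
\[
y_k^{(m)}=\Bigl(\frac{\mathrm d}{\mathrm dt}+t_k\Bigr)^{m-1}e_k .
\]
For $\re s\ge0$, put $z=1/(1+s)\in\Omega$. The characteristic polynomial is then a nonvanishing multiple of $\det(I-zW-\Delta)$, where $\Delta$ is diagonal with entries $x\bigl(1-(s/(s+t_k))^{m-1}\bigr)$. These have modulus at most $(m-1)\min(|x|,t_k)$, so the calculation in \eqref{eq:E} shows that the determinant is nonzero. The algorithm is thus stable on every undirected network of degree $D$. For $m\ge3$, no fixed gains common to all agents achieve this on any growing family of such graphs \cite[Theorem~3.3]{TBS23}.
\end{remark}

\subsection{The price of mistuning}\label{sec:price}

For the rest of the paper $p=s^{-m}$ with $m\ge2$. We show that the growth of $\gamma_k$ in Theorems~\ref{thm:main} and~\ref{thm:undir} is not an artefact of the constructions. The lower bounds allow controllers of any order.

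By a \emph{path} we mean the averaging network of an undirected path with the leader at one end, and with any labels in any order.

\begin{theorem}\label{thm:lowundir}
Let $r\ge4$ be an integer and $0<\eps\le2/r^2$. Suppose that $c_1,c_2,\ldots$ stabilise every path with $\max_i\|F_i\|_\infty\le1+\eps$, and that $|T_k(j\omega)|\le\omega_b/\omega$ for all $k$ and all $\omega>0$. Then there is a $C>0$, depending only on $m$, $r$ and $\omega_b$, such that
\[
\max_{k\le n}\gamma_k\ge C\,n^{\,2(m-1)-m\log8/\log r}\qquad(n\ge2).
\]
\end{theorem}

The controllers of Theorem~\ref{thm:undir} satisfy such a roll-off bound, because $T_0$ is strictly proper. So for $D\ge2$, their exponent $2(m-1)$ is optimal in the limit $\eps\to0$.

\begin{proof}
Put $M=1+\eps$, $Q=r^2/8$, $\sigma_j=2\omega_bQ^{-j}$ and $\ell_j=2r^j$. Note that $\eps\le1/(4Q)$ and $M<\sqrt2$. Let
\[
A_j=\bigl\{k:|T_k(\sigma_i)|\le1-\ell_i^{-2}\text{ for }0\le i\le j\bigr\}.
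\]
The maximum principle applied to $sT_k$ gives $|T_k(\sigma_0)|\le\frac12$, so $A_0$ contains every label. We claim that
\begin{equation}\label{eq:drop}
|A_j\setminus A_{j+1}|<2\ell_j .
\end{equation}
Given this, at most $2\sum_{i<j}\ell_i<\ell_j$ labels lie outside $A_j$. So some $k\le\ell_j$ lies in $A_j$, and for this label
\[
\gamma_k\ge\sigma_j^{-m}|1-T_k(\sigma_j)|\ge\sigma_j^{-m}\ell_j^{-2}=\tfrac14(2\omega_b)^{-m}\bigl(r^{2(m-1)}8^{-m}\bigr)^j .
\]
Choosing $j$ with $\ell_j\le n<\ell_{j+1}$ then proves the theorem.

Suppose that \eqref{eq:drop} fails, and write $\ell=\ell_j$. There are then $\ell$ labels in $A_j\setminus A_{j+1}$ for which the real numbers $T_k(\sigma_{j+1})$ have the same sign. Arrange them in a path, and index them by their distance $1,\ldots,\ell$ from the leader. We estimate $|F_\ell(\sigma_{j+1})|$ from both sides.

By the Neumann series, $|F_\ell(\sigma_j)|$ is at most the value obtained when every $T_i$ is replaced by $\theta=1-\ell^{-2}$. That value is $1/P_\ell(1/\theta)$, where $P_\ell$ is the Chebyshev polynomial of the first kind. By convexity $P_\ell(1/\theta)\ge1+\ell^2(1/\theta-1)\ge2$, so $|F_\ell(\sigma_j)|\le\frac12$. The Schwarz--Pick lemma for $F_\ell/M$ now gives
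\[
\frac{M+|F_\ell(\sigma_{j+1})|}{M-|F_\ell(\sigma_{j+1})|}\le Q\,\frac{M+\frac12}{M-\frac12}\le3Q,
\]
and hence
\begin{equation}\label{eq:upper}
|F_\ell(\sigma_{j+1})|\le M\Bigl(1-\frac1{2Q}\Bigr)\le1-\frac1{4Q}.
\end{equation}

For the other side, put $\tau_i=|T_i(\sigma_{j+1})|$. Then $1-(r\ell)^{-2}<\tau_i\le M$, where the upper bound comes from the path with one agent. Define
\[
\phi_\ell=1,\qquad \phi_{\ell-1}=1/\tau_\ell,\qquad \phi_{i-1}=2\phi_i/\tau_i-\phi_{i+1}\quad(1\le i<\ell).
\]
Up to alternating signs, $\phi$ solves the equations of the path at $s=\sigma_{j+1}$. Apply the hypotheses to the shorter path in which agents $i,\ldots,\ell$ follow the leader. Stability gives $\phi_{i-1}\ne0$, and the gain bound gives $|\phi_k|\le M|\phi_{i-1}|$ for $k\ge i$. It follows by downward induction that $\phi$ is positive, since $\phi_i>0$ implies $\phi_{i-1}\ge(2/M-M)\phi_i>0$. So the vector $\tilde F=(\phi_i/\phi_0)_{i=1}^\ell$ has entries $|F_i(\sigma_{j+1})|\in(0,M]$, and it solves $\tilde F=\diag(\tau_i)(W\tilde F+b)$. The walk started at $\ell$ reaches the leader in expected time $\ell^2$. Hence \eqref{eq:id} gives
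\[
1-|F_\ell(\sigma_{j+1})|\le\ell^2(r\ell)^{-2}M<\frac2{r^2}=\frac1{4Q}.
\]
This contradicts \eqref{eq:upper}, and proves \eqref{eq:drop}.
\end{proof}

Directed graphs are more expensive, because a few agents can trap the walk for a very long time. In this case we need no bandwidth assumption, and for $m\ge3$ no performance assumption either.

\begin{theorem}\label{thm:lowdir}
Let $D\in\{2,3,\ldots\}\cup\{\infty\}$. Suppose that $c_1,c_2,\ldots$ stabilise every grounded averaging network with at most $D$ neighbours per agent, and that at least one $c_k$ has no pole at $s=0$. If $m=2$, suppose also that $\max_i\|F_i\|_\infty$ is bounded over these networks. Then
\[
\sum_k\frac{\gamma_k}{D^k}=\infty\quad\text{if }D<\infty,\qquad\qquad
\sum_k\frac{k\,\gamma_k}{(k-1)!}=\infty\quad\text{if }D=\infty .
\]
\end{theorem}

Thus $\limsup_k(\log\gamma_k)/k\ge\log D$ in the first case, and $\limsup_k(\log\gamma_k)/(k\log k)\ge1$ in the second. On the same classes of networks, Theorem~\ref{thm:main} achieves $\log\gamma_k\le Ck$ and $\log\gamma_k\le Ck\log(k+1)$ respectively.

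\begin{proof}
Consider the infinite graph in which $\Nb_k$ consists of $k+1$ and all positive integers less than $\min(k,D)$. Its walk is irreducible. It moves up by at most one per step, and jumps from $k\ge2$ to $1$ with probability at least $1/k$. Since $\sum1/k$ diverges, the walk is recurrent. For an excursion from $1$, let $\pi_k$ be the expected number of visits to $k$, with $\pi_1=1$, and let $q_n$ be the probability of reaching $n+1$, with $q_0=1$. Then $\pi$ is a positive invariant measure, and $q_n$ decreases to $0$.

If $D<\infty$, then $\pi_{k+1}=\pi_k/D$ for $k\ge D$. If $D=\infty$, equating upward and downward crossings of the cut between $k$ and $k+1$ gives $\pi_k/k\ge\pi_{k+1}k/(k+1)$, so that $\pi_k\le k/(k-1)!$. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:summable}
\sum_k\pi_k\gamma_k<\infty .
\end{equation}

Let $\kappa_k=\lim_{s\to0}(1-T_k)/s^m=1/c_k(0)$. These numbers are real, they are not all zero, and $|\kappa_k|\le\gamma_k$. We may assume that $\kappa=\sum_k\pi_k\kappa_k$ is nonzero. Indeed, if $\kappa=0$ then neither $(\kappa_k)$ nor $(\pi_k)$ is constant, so $(\pi_i-\pi_j)(\kappa_i-\kappa_j)\ne0$ for some $i$ and $j$. Exchanging $c_i$ and $c_j$ changes $\kappa$, while preserving \eqref{eq:summable} and the hypotheses.

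Now form the grounded network on $\{1,\ldots,n\}$ in which the leader replaces $n+1$. Let $w$ be the first column of $W$, let $W_\circ$ be $W$ with this column set to zero, and put $G=(I-W_\circ)^{-1}$. Then $G_{ik}$ is the expected number of visits to $k$ by the walk started at $i$, before its next arrival at agent $1$ or the leader. Consequently
\[
(Gb)_1=q_n,\qquad Gw+Gb=\one,\qquad G_{ik}\le G_{kk}=\frac{G_{1k}}{q_{k-1}},\qquad G_{1k}\le\pi_k .
\]
For fixed $k$, recurrence gives $G_{1k}\to\pi_k$ and $(Gb)_k\to0$ as $n\to\infty$.

Set $s=q_n^{1/m}\zeta$ with $\re\zeta>0$. All the limits below are uniform for bounded $\zeta$. By \eqref{eq:summable} and dominated convergence,
\[
\|G(I-T)\|\le|\zeta|^m\sum_{k\le n}\pi_k\gamma_k\,\frac{q_n}{q_{k-1}}\longrightarrow0 .
\]
So $I-TW_\circ=(I-W_\circ)\bigl(I+G(I-T)W_\circ\bigr)$ is invertible for large $n$. For $a\in\{w,b\}$, let $v^a$ solve $v^a=T(W_\circ v^a+a)$, or equivalently
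\begin{equation}\label{eq:va}
v^a=Ga-G(I-T)(W_\circ v^a+a).
\end{equation}
Then $\|v^a-Ga\|\to0$. Since $W_\circ Ga+a=Ga$, also $\|W_\circ v^a+a-Ga\|\to0$. Dividing the first row of \eqref{eq:va} by $q_n$, and using dominated convergence again, we find that
\[
\frac{1-v_1^w}{q_n}\longrightarrow1+\kappa\zeta^m,\qquad \frac{v_1^b}{q_n}\longrightarrow1 .
\]
On the other hand, $W$ is a rank one update of $W_\circ$, and so
\[
\det(I-TW)=(1-v_1^w)\det(I-TW_\circ),\qquad F_1=\frac{v_1^b}{1-v_1^w}.
\]
If $m\ge3$ or $\kappa<0$, then $1+\kappa\zeta^m$ has a zero with $\re\zeta>0$. By Hurwitz's theorem the network is then unstable for large $n$. If $m=2$ and $\kappa>0$, then $F_1(q_n^{1/2}\zeta)\to1/(1+\kappa\zeta^2)$ at each point of the open right half-plane, and this limit is unbounded there. Either conclusion contradicts the hypotheses.
\end{proof}

\section{Conclusions}

For single-input single-output agents with no poles in the open right half-plane, distinct labels are enough to remove scale fragility. One sequence of linear time-invariant controllers stabilises every grounded averaging network with leader-to-agent gain at most $1+\eps$, and synchronises every leaderless one. For agents with a pole in the open right half-plane, no sequence achieves even stability.

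These guarantees concern fixed graphs and the response to the leader. They do not give uniform rejection of load disturbances, and Theorems~\ref{thm:lowundir} and~\ref{thm:lowdir} show, under their hypotheses, that no design can. The cost is polynomial on undirected graphs of bounded degree, but at least exponential on directed ones. The exact exponents for directed graphs, and for undirected graphs at a fixed $\eps$, remain open.

\end{document}
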